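\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\bd}{\boldsymbol}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\title{\bf Optimal Adaptive Forests for High-Dimensional Dynamic Covariance Models with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies uniform estimation of a sparse $p\times p$ covariance matrix that varies with $d$ covariates. For Lipschitz entries, the rate proved for honest forests by Yu et al.\ (2025) is slower than $(\log p/n)^{1/(14d+2)}$. We construct a forest with max-norm rate $\{\log(npd)/n\}^{\beta/(2\beta+k_\sigma)}$ when each entry is a $\beta$-smooth function of its own unknown set of $k_\sigma$ covariates. We also obtain the corresponding spectral and Frobenius rates, and matching minimax lower bounds. Four moments suffice, and both $p$ and $d$ may grow almost exponentially in $n$. The estimator needs neither the smoothness, nor the relevant covariates, nor the sparsity, provided that the smoothness of each conditional mean exceeds one quarter of the number of covariates on which it depends. The value $1/4$ is sharp. Below it, every estimator pays a polynomial price for adaptation in spectral norm, and below $1/8$ even adaptive consistency fails.
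\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $n$ independent copies $(\bd Y_i,\bd U_i)$ of a response $\bd Y\in\mathbb R^p$ and a covariate vector $\bd U\in[0,1]^d$. Write $m_j(\bd u)=\E(Y_j\mid\bd U=\bd u)$ and $\Sig(\bd u)=\{\sigma_{jr}(\bd u)\}_{p\times p}=\mathrm{Cov}(\bd Y\mid\bd U=\bd u)$. The task is to estimate $\Sig(\bd u)$ uniformly in $\bd u$ when $p$ is large and every row satisfies $\sum_r|\sigma_{jr}(\bd u)|^q\le c_0$ for some $q\in[0,1)$. \citet{yu} do so by thresholding an honest forest. Their main theorem gives the rates $\eta$, $c_0\eta^{1-q}$ and $c_0\eta^{2-q}$ for the max norm, the spectral norm and the normalized squared Frobenius norm, where at the best subsample size
\begin{equation}\label{eq:old}
\eta=\{\log(np)/n\}^{\frac{\pi\log(1-\omega)}{2\{d\log\omega+\pi\log(1-\omega)\}}}.
\end{equation}
The constants $\omega\le0.2$ and $\pi\le1$ describe the splits, so the exponent is below $1/(14d+2)$.

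Forests are attractive because they can ignore irrelevant covariates, but \eqref{eq:old} does not reflect this. If one covariate out of ten matters, the exponent is still below $1/142$. Moreover, different entries may be driven by different covariates: the covariance of two bank stocks by an interest rate, and that of two airline stocks by the price of oil. All $d$ covariates can then matter for the matrix although each entry is a function of very few. In that situation no choice of nonnegative weights shared by all entries escapes the curse of dimensionality (Proposition~\ref{prop:shared}).

We therefore use a different estimator. It has one tree for each small set of covariates and lets every entry choose its own tree on held-out data. A common depth is then selected, and the noise level at that depth sets the threshold.

The paper makes three contributions. First, Theorem~\ref{thm:main} replaces \eqref{eq:old}, in all three norms, by $\{\log(npd)/n\}^{\beta/(2\beta+k_\sigma)}$, where $\beta$ is the smoothness and $k_\sigma$ is the number of covariates per entry. The exponent is $1/(d+2)$ on the whole model of \citet{yu}, and $1/3$ in the one-covariate example above. Four moments replace their exponential tails, and the covariates may be dependent. Second, Theorem~\ref{thm:lower} shows that the three rates are minimax optimal. Third, we determine when the rates can be attained with smoothness and sparsity both unknown. If each mean is $\alpha$-smooth in $k_m$ covariates, this is possible for $\alpha/k_m>1/4$ and impossible for $\alpha/k_m<1/4$ (Theorems~\ref{thm:main} and~\ref{thm:adapt}).

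The main obstacle is that the usual analysis of thresholding needs a threshold above the entrywise error, bias included. When the smoothness is unknown, the data cannot certify a sharp bound on the bias \citep{low}. Our threshold may be smaller than the error, so entries that vanish at $\bd u$ may survive it. We show that their total contribution to a row is controlled by the sparsity of that row at \emph{other} values of the covariates, even though the entries use different trees.

\subsection{Related work}

Thresholding of static covariance matrices was analyzed by \citet{bickel} and \citet{rothman}. \citet{cai} proved its optimality, and our proof of Theorem~\ref{thm:lower} localizes their construction. \citet{avella} used medians of means to reduce the tail requirement to four moments. For dynamic matrices, \citet{chenleng} and \citet{wangpeng} smooth over one covariate, \citet{chenli} combine one-dimensional marginal regressions, and \citet{kim} use a sparse regression model for Cholesky factors. We know of no earlier adaptive minimax result for nonparametric entries that depend on unknown subsets of many covariates.

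In scalar regression, \citet{zhang} and \citet{bettinger} show that trees with well-shaped cells attain the optimal sup-norm rate in dimension $d$, improving on the bounds of \citet{wager}. Combining such ideas with thresholding would already lead to the exponent $1/(d+2)$. What is new here is the removal of $d$ from the exponent, together with adaptation in matrix norms. \citet{jeong} and \citet{xu} prove that tree methods adapt to the relevant covariates, for one response and integrated loss. \citet{gl} treat structural adaptation in the white noise model by means of commuting smoothers. Conditional expectations under a dependent design do not commute, and Lemma~\ref{lem:two} supplies a substitute.

The ratio $1/4$ is familiar as the boundary for root-$n$ estimation of a scalar variance, and randomizing the mean is a standard device for the associated lower bounds \citep{wangbrown,shen}. Theorem~\ref{thm:adapt} uses this device to establish a different effect: two classes of models can each be estimated well, but not by the same estimator. We remove the mean by double cross-fitting with undersmoothed fits, as proposed by \citet{newey} and developed by \citet{fisher} and \citet{mcclean}. We also borrow the depth selection rule from \citet{lepski}, minimum distance selection from \citet{yatracos}, norming sets from \citet{jetter}, and random coloring from \citet{alon}.

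\subsection{Notation}

Put $[n]=\{1,\dots,n\}$ and $\ell_n=\log(npd)$. The max, spectral and Frobenius norms are $\|\cdot\|_{\max}$, $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|f\|_\infty$ is the supremum norm of a function. For $S\subset[d]$, $\bd u_S=(u_l)_{l\in S}$. A box $R$ has volume $|R|$ and indicator $\I_R$, and $\avg_Rf=|R|^{-1}\int_Rf(\bd u)\,d\bd u$. The law of $\bd U$ is $P_U$, and $P_Uf=\E f(\bd U)$. Unless stated otherwise, $c$ and $C$ are positive constants that may change between lines and depend only on the parameters $k,\nu,\kappa,M$ introduced below.

Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Materials that follow the references.

\section{Methodology}\label{sec:method}

The inputs are an upper bound $k\in[d]$ on the number of covariates per tree, a polynomial degree $\nu\ge0$, a constant $A\ge1$, and a threshold floor $\rho\ge0$. Ties are broken by a fixed rule.

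\paragraph{Trees.} Let $\mathcal S$ be the family of nonempty subsets of $[d]$ with at most $k$ elements, so $|\mathcal S|\le d^k$. The tree indexed by $S\in\mathcal S$ splits at midpoints and cycles through the coordinates in $S$. Its nodes at depth $D$ have volume $2^{-D}$. Their sides have length $2^{-\lfloor D/|S|\rfloor}$ or $2^{-\lceil D/|S|\rceil}$ for coordinates in $S$, and length one otherwise. Intervals are open on the right except at $1$. A node is always considered together with its tree.

A \emph{polynomial on a node} $R$ of tree $S$ is a polynomial in $\bd u_S$ of degree at most $\nu$ in each variable. Let $\mathcal V_{S,D}$ be the space of functions that are polynomials on each depth-$D$ node of tree $S$. Let $\bd\psi_R$ be the vector of monomials on $R$, after rescaling $R$ to the unit cube, extended by zero outside $R$. Its components lie between $0$ and $\I_R$, and one of them is $\I_R$. Let $\Psi_D$ collect these components over all depth-$D$ nodes of all trees. Define
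\[
v_D=\sqrt{2^D\ell_n/n},\qquad \bar D=\max\{D:v_D\le1/A\}.
\]

\paragraph{Sample splitting.} Put $B=\lceil32k\ell_n\rceil$ and $s=\lfloor n/(4B)\rfloor$. The training sample consists of $B$ disjoint blocks, each made of three disjoint folds $\mathcal J_1,\mathcal J_2,\mathcal J_3$ of size $s$. The remaining observations, at least $n/4$ of them, form the validation sample. Let $\mathbb P_n$ and $\mathbb P_n'$ be the empirical distributions of the training and validation covariates.

\paragraph{Step 1: deep trees for the mean.} Put $J=1+4k\nu^2$. Divide a node of tree $S$ into $J^{|S|}$ congruent \emph{sub-boxes} by cutting each side in $S$ into $J$ equal parts. Given a fold, call the node \emph{full} if every sub-box contains a covariate vector from the fold. Let $Q(\bd u)$ be the deepest full node that contains $\bd u$ and has depth at most $\log_2s$. There are weights on the observations of the fold in $Q(\bd u)$ such that
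\begin{equation}\label{eq:weights}
\sum_i|w_i(\bd u)|\le2,\qquad \sum_iw_i(\bd u)g(\bd U_i)=g(\bd u)\quad\text{for all polynomials $g$ on }Q(\bd u);
\end{equation}
see Section~\ref{sec:S1}. Take the solution of least Euclidean norm and set $\widehat m_{j,S}(\bd u)=\sum_iw_i(\bd u)Y_{ij}$. If there is no such node, set $\widehat m_{j,S}(\bd u)=0$. For $\nu=0$ this is the leaf average of a deeply grown tree.

\paragraph{Step 2: local covariances.} Within a block, let $\widehat m^{(1)}$ and $\widehat m^{(2)}$ be the fits from $\mathcal J_1$ and $\mathcal J_2$. For $j\le r$, $S,S'\in\mathcal S$, $D\le\bar D$ and $\psi\in\Psi_D$, compute
\begin{equation}\label{eq:Z}
Z=\frac{2^D}{s}\sum_{i\in\mathcal J_3}\psi(\bd U_i)\{Y_{ij}-\widehat m^{(1)}_{j,S}(\bd U_i)\}\{Y_{ir}-\widehat m^{(2)}_{r,S'}(\bd U_i)\}.
\end{equation}
Let $\widehat\theta^{S,S'}_{jr}(\psi)$ be a median of $Z$ over the blocks. A poor tree for $m_j$ inflates the estimated variance of $Y_j$. For a node $R$ and each component $\psi$ of $\bd\psi_R$, we therefore put
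\[
\widehat S_j(R)=\argmin_{S\in\mathcal S}\widehat\theta^{S,S}_{jj}(\I_R),\qquad
\widehat\theta_{jr}(\psi)=\widehat\theta_{jr}^{\widehat S_j(R),\widehat S_r(R)}(\psi).
\]

\paragraph{Step 3: one tree for each entry.} Define $\widehat f_{jr,S,D}\in\mathcal V_{S,D}$ on each depth-$D$ node $R$ of tree $S$ by
\[
\widehat f_{jr,S,D}=\bd\psi_R^\top\widehat{\mb G}_R^{-1}\widehat\theta_{jr}(\bd\psi_R),\qquad
\widehat{\mb G}_R=2^D\,\mathbb P_n(\bd\psi_R\bd\psi_R^\top),
\]
with a pseudo-inverse if necessary. Each candidate is checked on the nodes of \emph{all} trees: let $\widetilde\sigma_{jr,D}=\widetilde\sigma_{rj,D}$ be the function $\widehat f_{jr,S,D}$ whose index $S$ minimizes
\begin{equation}\label{eq:score}
\max_{\psi\in\Psi_D}\big|\widehat\theta_{jr}(\psi)-2^D\,\mathbb P_n'(\psi\widehat f_{jr,S,D})\big|.
\end{equation}
Write $\widetilde\Sig_D=\{\widetilde\sigma_{jr,D}\}_{p\times p}$.

\paragraph{Step 4: depth and threshold.} Let $\widehat D$ be the smallest $D\in\{0,\dots,\bar D\}$ such that
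\begin{equation}\label{eq:lepski}
\sup_{\bd u}\|\widetilde\Sig_D(\bd u)-\widetilde\Sig_{D'}(\bd u)\|_{\max}\le Av_{D'}\qquad\text{for all }D\le D'\le\bar D.
\end{equation}
Let $s_\lambda$ be any generalized thresholding operator, meaning that $|s_\lambda(z)|\le|z|$, $|s_\lambda(z)-z|\le\lambda$, and $s_\lambda(z)=0$ for $|z|\le\lambda$. The estimator is
\[
\widehat\Sig(\bd u)=\big\{s_{\widehat\lambda}\big(\widetilde\sigma_{jr,\widehat D}(\bd u)\big)\big\}_{p\times p},\qquad\widehat\lambda=A(v_{\widehat D}+\rho).
\]

\section{Theory}\label{sec:theory}

For $0\le q<1$, with the convention $0^0=0$, the sparsity class is
\[
\mathcal U(q,c_0)=\Big\{\Sig(\cdot):\ \sup_{\bd u\in[0,1]^d}\max_j\sum_{r=1}^p|\sigma_{jr}(\bd u)|^q\le c_0\Big\}.
\]
The radius $c_0$ may grow with $p$, and the positions of the large entries may change with $\bd u$. Let $\mathcal H(\beta,k',L)$ consist of the functions on $[0,1]^d$ that depend on at most $k'$ coordinates, are $\beta'=\lceil\beta\rceil-1$ times continuously differentiable, and whose partial derivatives of order $\beta'$ satisfy $|\partial f(\bd u)-\partial f(\bd u')|\le L\|\bd u-\bd u'\|_\infty^{\beta-\beta'}$. For $k'=0$ these are the constants.

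\subsection*{Regularity Conditions:}
\begin{enumerate}
\item[(a)] For every $I\subset[d]$ with $1\le|I|\le2k$, the vector $\bd U_I$ has a density between $1/\kappa$ and $\kappa$ on $[0,1]^{|I|}$.
\item[(b)] For all $j,r$, $\sigma_{jr}\in\mathcal H(\beta,k_\sigma,L)$ and $m_j\in\mathcal H(\alpha,k_m,L)$. Here $L\ge1$, $\alpha,\beta\in(0,\nu+1]$, $0\le k_\sigma\le k$ and $1\le k_m\le k$. The relevant coordinates may differ from one function to another.
\item[(c)] $\E(Y_j^4\mid\bd U=\bd u)\le M^2$ for all $j$ and $\bd u$, where $M\ge4$.
\end{enumerate}

The model of \citet{yu}, with bounded means, satisfies these conditions with $k=k_\sigma=k_m=d$ and $\alpha=\beta=1$ (Section~\ref{sec:S1}). Define
\[
\varepsilon_n=\Big(\frac{\ell_n}{n}\Big)^{\frac{\beta}{2\beta+k_\sigma}},\qquad
b_n=L^2\Big(\frac{\ell_n}{n}\Big)^{\frac{2\alpha}{k_m}},\qquad
\delta_n=L\varepsilon_n+b_n,\qquad\eta_n=3A(\delta_n+\rho).
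\]
The term $b_n$ is the cost of not knowing the mean.

\begin{theorem}[Adaptive uniform rates]\label{thm:main}
There is $A_0$, depending only on $k,\nu,\kappa,M$, with the following property. Assume Conditions (a)--(c), $A\ge A_0$ and $\delta_n\le1/(2A)$. With probability at least $1-C/(npd)$,
\[
\sup_{\bd u\in[0,1]^d}\|\widehat\Sig(\bd u)-\Sig(\bd u)\|_{\max}\le2\eta_n.
\]
Suppose in addition that
\begin{equation}\label{eq:floor}
b_n\le\rho+\sqrt{\ell_n/n}.
\end{equation}
Then on the same event, for every $(q,c_0)$ such that $\Sig\in\mathcal U(q,c_0)$,
\[
\sup_{\bd u\in[0,1]^d}\|\widehat\Sig(\bd u)-\Sig(\bd u)\|_2\le Cc_0\eta_n^{1-q},\qquad
\frac1p\sup_{\bd u\in[0,1]^d}\|\widehat\Sig(\bd u)-\Sig(\bd u)\|_F^2\le Cc_0\eta_n^{2-q}.
\]
\end{theorem}

To read the theorem asymptotically, let $\ell_n/n\to0$ and keep all parameters other than $p,d,c_0,\rho$ fixed.

On the model of \citet{yu}, the choice $\rho=(\ell_n/n)^{1/(d+2)}$ satisfies \eqref{eq:floor} for large $n$ and gives $\eta_n\asymp(\ell_n/n)^{1/(d+2)}$. This improves each of their three rates by a polynomial factor without any further structural assumption.

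If $\alpha/k_m>1/4$, then \eqref{eq:floor} eventually holds with $\rho=0$, and $\eta_n\asymp\varepsilon_n$. The estimator then uses none of $\alpha,\beta,L,k_\sigma,k_m,q,c_0$, and $d$ enters the rate only through $\log d$. In Model~1 of \citet{yu}, for example, the mean is zero and the entries are smooth in one covariate, so local linear fits ($\nu=1$) give the exponent $2/5$.

If $\alpha/k_m\le1/4$, the choice $\rho=b_n$ gives $\eta_n\asymp\varepsilon_n+b_n$. This is still of order $\varepsilon_n$ when $2\alpha/k_m\ge\beta/(2\beta+k_\sigma)$, which always holds at $\alpha/k_m=1/4$.

The improvement carries over to the inverse and to the sparsity pattern. Knowledge of the sparsity can also take the place of the floor.

\begin{corollary}[Inverse, sparsity pattern and known sparsity]\label{cor}
On the event of Theorem~\ref{thm:main}, the following statements hold for all $\bd u$.
\begin{enumerate}
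\item[(i)] Assume \eqref{eq:floor}, $\Sig\in\mathcal U(q,c_0)$, $c_0\eta_n^{1-q}\to0$, and that the eigenvalues of $\Sig(\cdot)$ are at least a constant $\epsilon>0$. For large $n$, $\widehat\Sig(\bd u)$ is positive definite, and $\widehat\Sig(\bd u)^{-1}-\Sig(\bd u)^{-1}$ obeys the spectral and Frobenius bounds of Theorem~\ref{thm:main}, with $C$ also depending on $\epsilon$.
\item[(ii)] Entries with $|\sigma_{jr}(\bd u)|>2\eta_n$ are estimated with the correct sign. If $\rho\ge3\delta_n$, entries with $\sigma_{jr}(\bd u)=0$ are estimated as zero.
\item[(iii)] Let $\Sig\in\mathcal U(q,c_0)$ with $(q,c_0)$ known. Soft-threshold $\widetilde\Sig_{\widehat D}(\bd u)$ at the smallest level for which all rows satisfy the constraint in $\mathcal U(q,c_0)$. The spectral error is at most $2c_0(6A\delta_n)^{1-q}$, whether or not \eqref{eq:floor} holds.
\end{enumerate}
\end{corollary}

The next theorem shows that the rates based on $\varepsilon_n$ cannot be improved, even at one point and with Gaussian responses of known mean. It covers the range of $c_0$ in which the spectral bound is informative.

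\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Fix $\beta>0$, $k_\sigma\ge1$ and $q\in[0,1)$. Suppose that $p\ge n$, $\log d=\mathcal O(\log p)$, $\ell_n/n\to0$ and $3\le c_0\le\varepsilon_n^{q-1}$. Let $\mathcal P$ be the set of models with uniform $\bd U$ and $\bd Y\mid\bd U\sim N(\bd0,\Sig(\bd U))$ that satisfy (b), (c) and $\Sig\in\mathcal U(q,c_0)$. There is $c>0$, not depending on $n$, such that for large $n$ and every estimator $\check\Sig$, each of the events
\[
\|\check\Sig-\Sig(\bd0)\|_{\max}\ge c\varepsilon_n,\quad
\|\check\Sig-\Sig(\bd0)\|_2\ge cc_0\varepsilon_n^{1-q},\quad
p^{-1}\|\check\Sig-\Sig(\bd0)\|_F^2\ge cc_0\varepsilon_n^{2-q}
\]
has probability at least $1/8$ under some model in $\mathcal P$.
\end{theorem}

For $\alpha/k_m<1/4$, our spectral bounds use side information, either about the mean through $\rho$ or about the sparsity as in Corollary~\ref{cor}(iii). No method can do without it. To state this, take $p=n$, $k\le d\le n$ and $L=1$, and consider two classes of models satisfying (a)--(c). In $\mathcal P_1$ the covariance is constant and diagonal, and the means lie in $\mathcal H(\alpha,k_m,1)$. In $\mathcal P_2$ the mean is zero, and the covariance is constant with at most $K_n$ nonzero entries per row. With $\rho=b_n$ and $\rho=0$ respectively, Theorem~\ref{thm:main} gives the spectral rates
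\[
\tau_1=(\ell_n/n)^{2\alpha/k_m}\ \text{ on }\mathcal P_1,\qquad\tau_2=K_n\sqrt{\ell_n/n}\ \text{ on }\mathcal P_2.
\]

\begin{theorem}[The boundary $1/4$ is sharp]\label{thm:adapt}
Let $\alpha/k_m<1/4$. There are $\vartheta>0$ and a sequence $K_n$ such that $\tau_1+\tau_2$ tends to zero polynomially and, for large $n$,
\[
\inf_{\check\Sig}\ \sup_{P\in\mathcal P_1\cup\mathcal P_2}P\big\{\|\check\Sig-\Sig\|_2\ge n^{\vartheta}(\tau_1+\tau_2)\big\}\ge1/4.
\]
If $\alpha/k_m<1/8$, then $n^\vartheta(\tau_1+\tau_2)$ can be replaced by a positive constant.
\end{theorem}

For Lipschitz means with a known bound on $L$, adaptation therefore costs only a constant factor when each mean depends on at most four covariates. From five covariates on it costs a power of $n$. From nine on there are two classes, each estimable at a polynomial rate, on whose union no estimator is uniformly consistent.

Finally, no splitting rule or tuning could give the rates of Theorem~\ref{thm:main} for the estimator of \citet{yu}.

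\begin{proposition}[Shared weights]\label{prop:shared}
Let $p\ge d$. There is a model with uniform covariates, bounded responses, zero mean and a diagonal covariance matrix, each of whose entries is $1$-Lipschitz in one covariate, with the following property. Let $\check\Sig$ have the same diagonal as $\sum_iw_i\bd Y_i\bd Y_i^\top-\check{\bd m}\check{\bd m}^\top$, where the vector $\check{\bd m}$ and the weights $w_i\ge0$, $\sum_iw_i=1$, are arbitrary functions of the data. Then $\|\check\Sig-\Sig(\bd0)\|_{\max}\ge e^{-1}(2n)^{-1/d}$ with probability at least $1/2$.
\end{proposition}

Such estimators are inconsistent once $d\ge\log n$, while Theorem~\ref{thm:main} gives the rate $(\ell_n/n)^{1/3}$ in the same model.

\section{Conclusion}\label{sec:conclusion}

When each entry chooses its own tree, a thresholded forest estimates a sparse dynamic covariance matrix at the minimax rates, with an exponent governed by the number of covariates per entry. Simultaneous adaptation to smoothness and sparsity has a sharp boundary at $\alpha/k_m=1/4$. The results are theoretical. The method computes $\mathcal O(np^2d^{3k})$ local medians, so it is feasible only for small $k$, and $A_0$ depends on the moment and design bounds. We do not claim that the term $b_n$ is optimal when it dominates $\varepsilon_n$.

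\clearpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{The conditions and preliminary facts}\label{sec:S1}

\citet{yu} assume that $\bd U$ is uniform, that $m_j$ and $\E(Y_jY_r\mid\bd U=\cdot)$ are $C_L$-Lipschitz, and that $\sigma_{jj}<M_1$. Their Bernstein condition includes $\Var(Y_j^2\mid\bd U)\le\sigma_B^2$. We take the means to satisfy a uniform bound $|m_j|\le M_0$, which is how we read their Condition (d). Then $\sigma_{jr}$ is Lipschitz with constant $(1+2M_0)C_L$, and $\E(Y_j^4\mid\bd U)\le\sigma_B^2+(M_1+M_0^2)^2$. Our Conditions (a)--(c) follow.

We use three elementary facts about polynomials $g$ on a node $R$.
\begin{enumerate}
\item[(P1)] The quantities $\sup_R|g|$, $\avg_R|g|$, $(\avg_Rg^2)^{1/2}$ and the Euclidean norm of the coefficients of $g$ in the basis $\bd\psi_R$ are equivalent up to constants. This follows by rescaling to the unit cube.
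\item[(P2)] The oscillation of $g$ on a sub-box is at most $\frac12\sup_R|g|$. Indeed, after rescaling, Markov's inequality for polynomials bounds each partial derivative by $2\nu^2\sup_R|g|$, and $2k\nu^2/J\le1/2$.
\item[(P3)] Let $f\in\mathcal H(\beta,|S|,L)$ depend only on $\bd u_S$, with $\beta\le\nu+1$. By Taylor's theorem, on each depth-$D$ node of tree $S$ it is within $CL2^{-D\beta/|S|}$ of a polynomial.
\end{enumerate}

If $R$ is full, (P2) gives $\sup_R|g|\le2\max_{\bd U_i\in R}|g(\bd U_i)|$. For $\bd u\in R$, the map $(g(\bd U_i))_{\bd U_i\in R}\mapsto g(\bd u)$ is thus a well-defined linear functional of norm at most $2$ for the maximum norm. Its Hahn--Banach extension provides the weights in \eqref{eq:weights}.

\section{Proofs}

Until the end of the proof of Corollary~\ref{cor} we assume (a)--(c), $A\ge A_0$ and $\delta_n\le1/(2A)$. No constant $c$ or $C$ depends on $A$. Since $v_0\le\varepsilon_n\le\delta_n$, a large $A_0$ ensures that $\bar D\ge0$, $b_n\le1$ and $s\ge\max(2,cn/\ell_n)$, and that the training sample has at least $3n/8$ observations. Condition (c) gives $m_j^2\le M$ and $|\sigma_{jr}|\le M$.

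\subsection{Four lemmas}

Let $e_{j,S}(\bd u)=\E\widehat m_{j,S}(\bd u)-m_j(\bd u)$. The variance bound in the first lemma holds for all trees, including those that miss relevant covariates.

\begin{lemma}\label{lem:mean}
(i) For each $j$ there is $S\in\mathcal S$ with $\|e_{j,S}\|_\infty^2\le Cb_n$.
(ii) The statistic \eqref{eq:Z} satisfies $\E Z=2^DP_U\{\psi(\sigma_{jr}+e_{j,S}e_{r,S'})\}$ and $\Var Z\le Cv_D^2$.
\end{lemma}

\begin{proof}
Fix a tree and a fold. Let $H(\bd u)$ be the depth of $Q(\bd u)$, taking $Q(\bd u)$ to be the root when it is undefined. Let $R_h(\bd u)$ be the depth-$h$ node containing $\bd u$. If $H(\bd u)=h$ and $h+1\le\log_2s$, then $R_{h+1}(\bd u)$ has an empty sub-box. Hence, by (a),
\begin{equation}\label{eq:tail}
P\{H(\bd u)=h\}\le C\exp(-cs2^{-h}),\qquad0\le h\le\log_2s,
\end{equation}
the bound being trivial for the largest $h$. By \eqref{eq:weights} and Minkowski's inequality,
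\begin{equation}\label{eq:second}
\E\{\widehat m_{j,S}(\bd u)^2\mid\text{covariates of the fold}\}\le4M.
\end{equation}
Both bounds remain valid if one observation is deleted and the depth limit is left unchanged.

(i) Let $S$ have $k_m$ elements and contain the relevant coordinates of $m_j$. By \eqref{eq:weights} and (P3), the bias of $\widehat m_{j,S}(\bd u)$ given the covariates is at most $CL2^{-H(\bd u)\alpha/k_m}$. This also holds when no node is full, since $|m_j|\le\sqrt M$ and $L\ge1$. As $s2^{-h}\ge1$ and $\alpha/k_m\le\nu+1$, \eqref{eq:tail} gives
\[
|e_{j,S}(\bd u)|\le CLs^{-\alpha/k_m}\sum_{h\le\log_2s}(s2^{-h})^{\nu+1}e^{-cs2^{-h}}\le CLs^{-\alpha/k_m}.
\]

(ii) Given $\mathcal J_1$ and $\mathcal J_2$, the mean of $Z$ is $2^D\{P_U(\psi\sigma_{jr})+F\}$, where
\[
F=\int\psi\,(\widehat m^{(1)}_{j,S}-m_j)(\widehat m^{(2)}_{r,S'}-m_r)\,dP_U.
\]
Independence of the two folds gives the formula for $\E Z$. For $i\in\mathcal J_3$, the vector $\bd Y_i$ and the two fits at $\bd U_i$ are independent given $\bd U_i$. By (c) and \eqref{eq:second}, each summand in \eqref{eq:Z} therefore has second moment at most $CP_U\psi^2\le C2^{-D}$. Thus $\Var Z\le C2^D/s+4^D\Var F$.

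Let $F^{-i}$ be $F$ computed without observation $i$. The Efron--Stein inequality \citep[Theorem 3.1]{blm} gives $\Var F\le\sum_{i\in\mathcal J_1\cup\mathcal J_2}\E(F-F^{-i})^2$. Take $i\in\mathcal J_1$, the other case being symmetric, and let $Q^-$ and $H^-$ be computed without $i$. If $\bd U_i\notin Q^-(\bd u)$, restoring observation $i$ changes neither the contents of that node nor those of its descendants. The fit at $\bd u$ is then unchanged. Expanding the square and using \eqref{eq:second} for both folds, we obtain
\[
\E(F-F^{-i})^2\le C\iint\psi(\bd u)\,P\{\bd U_i\in Q^-(\bd u)\cap Q^-(\bd u')\}\,dP_U(\bd u')\,dP_U(\bd u).
\]
Intersecting nodes of one tree are nested. On the event in the integrand, the larger node is $R_h(\bd u)$ for some $h\in\{H^-(\bd u),H^-(\bd u')\}$, and it contains both $\bd u'$ and $\bd U_i$. Since $\bd U_i$ is independent of $H^-$, the probability is at most
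\[
C\sum_h\I\{\bd u'\in R_h(\bd u)\}\,2^{-h}e^{-cs2^{-h}}.
\]
Its integral over $\bd u'$ is at most $C\sum_h4^{-h}e^{-cs2^{-h}}\le Cs^{-2}$. Hence $\Var F\le C2^{-D}/s$, and $\Var Z\le C2^D/s\le Cv_D^2$.
\end{proof}

Define $\|g\|_{(D)}=\max_{\psi\in\Psi_D}2^D|P_U(\psi g)|$, so that $\|g\|_{(D)}\le\kappa\|g\|_\infty$. Intersections of nodes from two trees can be too small to contain any data. The next lemma shows that fits from two trees can be compared without examining these intersections.

\begin{lemma}\label{lem:two}
If $g\in\mathcal V_{S,D}+\mathcal V_{S',D}$ for some $S,S'\in\mathcal S$, then $\|g\|_\infty\le C\|g\|_{(D)}$.
\end{lemma}

\begin{proof}
Both spaces are tensor products over the coordinates. Each factor consists either of the constants or of the piecewise polynomials of degree at most $\nu$ on a dyadic grid. In every coordinate the two factors are therefore nested, so the Lebesgue orthogonal projections $\Pi,\Pi'$ onto the two spaces commute. Consequently $g=g_1+g_2$ with $g_1=\Pi g\in\mathcal V_{S,D}$ and $g_2=g-\Pi g\in\mathcal V_{S',D}$.

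In each coordinate take the coarser of the two grids, and let $Q$ be a cell of the resulting product partition. It is a union of depth-$D$ nodes of either tree. Since $\Pi$ acts node by node, $\int_Qg_1^2+\int_Qg_2^2=\int_Qg^2$. Put $t=\|g\|_{(D)}$. By (P1), for a polynomial $w$ on a depth-$D$ node $R$ of any tree,
\begin{equation}\label{eq:test}
|P_U(gw\I_R)|\le Ct\int_R|w|.
\end{equation}
All functions below depend on at most $2k$ coordinates. Condition (a) and \eqref{eq:test} give
\[
\kappa^{-1}\int_Qg^2\le P_U(gg_1\I_Q)+P_U(gg_2\I_Q)\le Ct\int_Q(|g_1|+|g_2|)\le Ct\Big(|Q|\int_Qg^2\Big)^{1/2}.
\]
It follows that $\avg_Q|g_1|$ and $\avg_Q|g_2|$ are at most $Ct$.

Let $R,R'\subset Q$ be depth-$D$ nodes of trees $S$ and $S'$. In each coordinate one of their sides equals the side of $Q$, so $|R\cap R'|=|R||R'|/|Q|$. By (P1),
\[
\avg_R|g_2|\le\sum_{R'\subset Q}\frac{|R'|}{|Q|}\sup_{R'}|g_2|\le C\avg_Q|g_2|\le Ct.
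\]
Using (a), (P1) and \eqref{eq:test} once more,
\[
c|R|\sup_Rg_1^2\le P_U(g_1^2\I_R)=P_U(gg_1\I_R)-P_U(g_2g_1\I_R)\le Ct|R|\sup_R|g_1|.
\]
Thus $\|g_1\|_\infty\le Ct$. Exchanging the roles of the trees in the last two displays gives $\|g_2\|_\infty\le Ct$.
\end{proof}

Put $a_D=L2^{-D\beta/k_\sigma}$ if $k_\sigma\ge1$, and $a_D=0$ if $k_\sigma=0$.

\begin{lemma}\label{lem:depth}
There is $C_1$, depending only on $k,\nu,\kappa,M$, such that with probability at least $1-C/(npd)$, for all $j,r,\bd u$ and $D\le\bar D$,
\begin{align}
|\widetilde\sigma_{jr,D}(\bd u)-\sigma_{jr}(\bd u)|&\le C_1(v_D+b_n+a_D),\label{eq:err}\\
|\widetilde\sigma_{jr,D}(\bd u)|&\le C_1(v_D+b_n+\avg_R|\sigma_{jr}|).\label{eq:size}
\end{align}
Here $R$ is the depth-$D$ node containing $\bd u$ in the tree selected for $(j,r,D)$.
\end{lemma}

\begin{proof}
\emph{Local covariances.} By Lemma~\ref{lem:mean}(ii) and Chebyshev's inequality, $|Z-\E Z|>Cv_D$ has probability at most $1/4$. By Hoeffding's inequality, the median over the blocks deviates that much with probability at most $e^{-B/8}\le(npd)^{-4k}$. There are at most $Cnp^2d^{3k}$ medians. With probability at least $1-C/(npd)$, all of them satisfy
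\[
\big|\widehat\theta^{S,S'}_{jr}(\psi)-2^DP_U\{\psi(\sigma_{jr}+e_{j,S}e_{r,S'})\}\big|\le Cv_D.
\]
Comparing $\widehat S_j(R)$ with the tree in Lemma~\ref{lem:mean}(i) then gives $2^DP_U(\I_Re_{j,\widehat S_j(R)}^2)\le C(v_D+b_n)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:theta}
|\widehat\theta_{jr}(\psi)-2^DP_U(\psi\sigma_{jr})|\le C(v_D+b_n),\qquad\psi\in\Psi_D.
\end{equation}

\emph{Candidate fits.} A function bounded by one and supported on a depth-$D$ node has variance at most $\kappa2^{-D}$. Since $v_D\le1$, Bernstein's inequality and a union bound show that, with probability at least $1-C/(npd)$,
\begin{equation}\label{eq:bern}
\|\widehat{\mb G}_R-\mb G_R\|_2\le Cv_D,\qquad
2^D|(\mathbb P_n'-P_U)(\psi\widehat f_{jr,S,D})|\le Cv_D\|\widehat f_{jr,S,D}\|_\infty
\end{equation}
for all indices and all $\psi\in\Psi_D$, where $\mb G_R=2^DP_U(\bd\psi_R\bd\psi_R^\top)$. The second bound is obtained conditionally on the training sample. From now on assume \eqref{eq:theta} and \eqref{eq:bern}.

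Fix $j,r,D$, and abbreviate $f=\sigma_{jr}$ and $\widehat f_S=\widehat f_{jr,S,D}$. By (a) and (P1), the eigenvalues of $\mb G_R$ lie in $[c,C]$. The same holds for $\widehat{\mb G}_R$ if $A_0$ is large, because $v_D\le1/A$. The $L^2(P_U)$ projection of $f$ onto $\mathcal V_{S,D}$ equals $T_Sf=\bd\psi_R^\top\mb G_R^{-1}2^DP_U(\bd\psi_Rf)$ on $R$. Hence
\[
\|\widehat f_S-T_Sf\|_\infty\le C(v_D+b_n),\qquad\sup_R|T_Sf|\le C2^DP_U(|f|\I_R)\le C\avg_R|f|.
\]
The last step uses that $|f|\I_R$ depends on at most $2k$ coordinates. This proves \eqref{eq:size}, and also $\|\widehat f_S\|_\infty\le C$.

\emph{Selection.} Put $x=v_D+b_n+a_D$. Let $S^*$ have $\max(k_\sigma,1)$ elements and contain the relevant coordinates of $f$. The operator $T_{S^*}$ fixes $\mathcal V_{S^*,D}$ and has norm at most $C$ for the supremum norm. Thus (P3) gives $\|\widehat f_{S^*}-f\|_\infty\le Cx$. By \eqref{eq:theta} and \eqref{eq:bern}, the score \eqref{eq:score} of any $S$ is within $Cx$ of $\|f-\widehat f_S\|_{(D)}$. The minimizer $\widehat S$ therefore satisfies $\|f-\widehat f_{\widehat S}\|_{(D)}\le Cx$, and so $\|\widehat f_{\widehat S}-\widehat f_{S^*}\|_{(D)}\le Cx$. Lemma~\ref{lem:two} gives $\|\widehat f_{\widehat S}-\widehat f_{S^*}\|_\infty\le Cx$, and \eqref{eq:err} follows.
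\end{proof}

The bound \eqref{eq:size} does not contain the approximation error $a_D$. The last lemma lets us sum it along a row.

\begin{lemma}\label{lem:color}
Let $g_1,\dots,g_p$ be nonnegative continuous functions, each depending on at most $k$ coordinates. Let $R_1,\dots,R_p$ be nodes of a common depth, from arbitrary trees, that all contain a point $\bd u$. Then
\[
\sum_r\avg_{R_r}g_r\le(2k+1)^k\sup_{\bd u'}\sum_rg_r(\bd u').
\]
\end{lemma}

\begin{proof}
The side lengths of nodes of a given depth take $N\le2k+1$ values. Each side of $R_r$ is the dyadic interval of its length containing the corresponding coordinate of $\bd u$. Independently for each $l\in[d]$, pick one of the $N$ lengths uniformly at random, and draw $V_l$ uniformly from the dyadic interval of that length containing $u_l$. With probability at least $N^{-k}$, the chosen lengths agree with those of $R_r$ in all coordinates on which $g_r$ depends. Given this event, $g_r(\bd V)$ has mean $\avg_{R_r}g_r$. Hence $\avg_{R_r}g_r\le N^k\E g_r(\bd V)$. Now sum over $r$.
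\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A_0\ge4C_1$, work on the event of Lemma~\ref{lem:depth}, and write $\eta=\eta_n$.

\emph{Max norm.} Let $D^*$ be the smallest $D\ge0$ with $a_D+b_n\le v_D$. We claim that $v_{D^*}\le\sqrt2\,\delta_n$. This is clear if $D^*=0$ or $v_{D^*-1}<\varepsilon_n$. Otherwise $2^{D^*-1}\ge n\varepsilon_n^2/\ell_n=\varepsilon_n^{-k_\sigma/\beta}$, so $a_{D^*-1}\le L\varepsilon_n$ and $v_{D^*-1}<a_{D^*-1}+b_n\le\delta_n$. The claim follows, and it implies $D^*\le\bar D$.

For $D\ge D^*$, the right side of \eqref{eq:err} is at most $Av_D/2$. Thus $D^*$ satisfies \eqref{eq:lepski}, and $\widehat D\le D^*$. Applying \eqref{eq:lepski} to $\widehat D$ with $D'=D^*$ gives
\begin{equation}\label{eq:pilot}
\sup_{\bd u}\|\widetilde\Sig_{\widehat D}(\bd u)-\Sig(\bd u)\|_{\max}\le\tfrac32Av_{D^*}\le3A\delta_n\le\eta.
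\end{equation}
Since also $\widehat\lambda\le\eta$, the max-norm bound follows.

\emph{One entry.} Assume \eqref{eq:floor}, and fix $\bd u$ and $j$. For each $r$ put $f_r=\sigma_{jr}$, $\widetilde f_r=\widetilde\sigma_{jr,\widehat D}$ and $g_r=\min(|f_r|,\eta)$. Let $R_r$ be the depth-$\widehat D$ node containing $\bd u$ in the tree selected for this entry. We show that
\begin{equation}\label{eq:entry}
|s_{\widehat\lambda}(\widetilde f_r(\bd u))-f_r(\bd u)|\le5g_r(\bd u)+C\avg_{R_r}g_r.
\end{equation}

Case 1: $|\widetilde f_r(\bd u)|\le\widehat\lambda$. The left side equals $|f_r(\bd u)|$, which is at most $2\eta$ by \eqref{eq:pilot}, and hence at most $2g_r(\bd u)$.

Case 2: $|\widetilde f_r(\bd u)|>\widehat\lambda$ and $\sup_{R_r}|f_r|\le5\eta$. By \eqref{eq:floor},
\[
C_1(v_{\widehat D}+b_n)\le2C_1(v_{\widehat D}+\rho)\le\widehat\lambda/2<|\widetilde f_r(\bd u)|/2.
\]
So \eqref{eq:size} gives $|\widetilde f_r(\bd u)|\le2C_1\avg_{R_r}|f_r|$. The left side of \eqref{eq:entry} is at most $|\widetilde f_r(\bd u)|+|f_r(\bd u)|$, and $|f_r|\le5g_r$ on $R_r$. This gives \eqref{eq:entry}.

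Case 3: $\sup_{R_r}|f_r|>5\eta$. By \eqref{eq:pilot}, $\sup_{R_r}|\widetilde f_r|>4\eta$. By (P2), $|\widetilde f_r|\ge2\eta$ throughout some sub-box of $R_r$, and there $|f_r|\ge\eta$. Hence $\avg_{R_r}g_r\ge J^{-k}\eta$, whereas the left side of \eqref{eq:entry} is at most $2\eta$.

\emph{One row.} Sum \eqref{eq:entry} over $r$ and apply Lemma~\ref{lem:color}. Since $\min(x,\eta)\le x^q\eta^{1-q}$ for $x\ge0$,
\[
\sum_r|s_{\widehat\lambda}(\widetilde f_r(\bd u))-f_r(\bd u)|\le C\sup_{\bd u'}\sum_r\min\{|\sigma_{jr}(\bd u')|,\eta\}\le Cc_0\eta^{1-q}.
\]
The spectral norm of a symmetric matrix is at most its largest absolute row sum. Its squared Frobenius norm is at most $p$ times the product of that row sum and the max norm. This proves the remaining two bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) By the spectral bound, the eigenvalues of $\widehat\Sig(\bd u)$ are eventually at least $\epsilon/2$. Now use $\widehat\Sig^{-1}-\Sig^{-1}=\widehat\Sig^{-1}(\Sig-\widehat\Sig)\Sig^{-1}$.

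(ii) The first statement follows from the max-norm bound. The second follows from \eqref{eq:pilot} and $\widehat\lambda\ge3A\delta_n$.

(iii) By \eqref{eq:pilot}, soft thresholding at $3A\delta_n$ leaves every entry no larger in absolute value than the true one. The chosen level is therefore at most $3A\delta_n$, and every error is at most $6A\delta_n$. The $q$th powers of the absolute errors in a row sum to at most $2c_0$. The absolute row sums are thus at most $2c_0(6A\delta_n)^{1-q}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Construction.} Put $\varepsilon=(\log p/n)^{\beta/(2\beta+k_\sigma)}$, so that $\varepsilon\le\varepsilon_n=\mathcal O(\varepsilon)$. Put $h=\varepsilon^{1/\beta}$, $\zeta=k_\sigma/(2\beta+k_\sigma)$ and $a=c_1\varepsilon$, where $c_1>0$ is a small constant. Let $\phi_0:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\phi_0(0)=1$. Let $\phi(\bd u)=\prod_{l\le k_\sigma}\phi_0(u_l/h)$. For small $c_1$ we have $a\phi\in\mathcal H(\beta,k_\sigma,1)$, and
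\begin{equation}\label{eq:info}
na^2\,\E\phi(\bd U)^2\le na^2h^{k_\sigma}=c_1^2\log p.
\end{equation}
Let $K=\lfloor(c_0-1)a^{-q}/2\rfloor\ge1$. The assumptions on $c_0$ and $p$ give, for small $c_1$,
\[
K\ge c_0a^{-q}/6,\qquad Ka\le c_1^{1-q}/2\le1/4,\qquad K^2\le a^{-2}\le c_1^{-2}p^{1-\zeta}.
\]
Put $N=\lfloor p/(2K)\rfloor$ and $p'=KN$, so that $p/4\le p'\le p/2$ for large $n$. Divide $[p']$ into $K$ groups of size $N$.

Draw $\mb Z$ uniformly from the $p'\times p'$ zero-one matrices whose column sums are at most $2K$ and whose rows have exactly one nonzero entry in each group. This set is nonempty, since the ones can be spread evenly. Independently draw fair bits $\xi_1,\dots,\xi_{p'}$. Set
\[
\mb F(\bd u)=a\phi(\bd u)\operatorname{diag}(\xi_1,\dots,\xi_{p'})\mb Z,\qquad
\Sig(\bd u)=\begin{pmatrix}\mb I&\mb F(\bd u)\\\mb F(\bd u)^\top&\mb I\end{pmatrix}\oplus\mb I_{p-2p'}.
\]
The row sums of $\mb F$ are at most $1/4$ and its column sums are at most $1/2$. So the eigenvalues of $\Sig$ lie in $[1/2,3/2]$. As $1+2Ka^q\le c_0$, the model belongs to $\mathcal P$.

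\emph{No bit can be recovered.} Fix $j$, and condition on all other bits and all other rows of $\mb Z$. The other rows place fewer than $KN$ ones in each group, so at least $N/2$ columns of the group contain fewer than $2K$ of them. Row $j$, written as a vector $\bd z$, selects one of these columns uniformly and independently in each group. Let $P_0$ be the law of the sample when $\xi_j=0$, and $P_1$ its law when $\xi_j=1$, mixed over $\bd z$. Let $\bd z'$ be an independent copy of $\bd z$.

Given $\bd U=\bd u$, whiten the coordinates of $\bd Y$ other than $Y_j$. The covariance becomes $\mb I$ when $\xi_j=0$. When $\xi_j=1$ it becomes $\mb I+\mb W$, where $\mb W=\bd e_j\bd y^\top+\bd y\bd e_j^\top$, $\bd e_j$ is the $j$th unit vector, $\bd y\perp\bd e_j$, and $\|\bd y\|_2^2\le2Ka^2\le1/8$. Define $\mb W'$ and $\bd y'$ from $\bd z'$ in the same way. A Gaussian integral shows that the product of the two likelihood ratios has expectation
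\[
\det(\mb I-\mb W\mb W')^{-1/2}=(1-\bd y^\top\bd y')^{-1}
\]
under $N(\bd0,\mb I)$. By block inversion,
\[
\bd y^\top\bd y'=a^2\phi(\bd u)^2\,\bd z^\top\{\mb I-\mb F_{-j}(\bd u)^\top\mb F_{-j}(\bd u)\}^{-1}\bd z',
\]
where $\mb F_{-j}$ omits row $j$. By the Neumann series, this inverse lies entrywise between zero and its value $\mb G$ at $\bd u=\bd0$. The matrix $\mb G$ is symmetric with row sums at most $8/7$. Hence $\bd g=\mb G\bd z$ satisfies $0\le g_r\le2$ and $\sum_rg_r\le2K$.

Put $t=2c_1^2\log p$. We use \eqref{eq:info}, the bound $(1-x)^{-1}\le1+2x$ on $[0,1/2]$, and the bound $e^{tx}\le1+xe^{2t}/2$ on $[0,2]$. They give
\begin{align*}
1+\chi^2(P_1,P_0)&\le\E_{\bd z,\bd z'}\exp(t\,\bd g^\top\bd z')
\le\E_{\bd z}\prod_{\text{groups }I}\Big(1+\frac{e^{2t}}N\sum_{r\in I}g_r\Big)\\
&\le\exp(2Ke^{2t}/N)\le\exp\big(8c_1^{-2}p^{4c_1^2-\zeta}\big).
\end{align*}
Choose $4c_1^2<\zeta$. Then $\chi^2(P_1,P_0)\to0$ uniformly in the conditioning, so for large $n$ any guess of $\xi_j$ is wrong with probability at least $1/4$. For any rule that guesses all bits, the fraction of errors is therefore at least $1/8$ with probability at least $1/8$.

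\emph{Reduction to the three losses.} Let $\check{\mb F}$ be the block of $\check\Sig$ corresponding to $\mb F=\mb F(\bd0)$. Guess $\xi_j=1$ when the $j$th row sum of $\check{\mb F}$ exceeds $Ka/2$. A wrong guess means that this row sum is in error by at least $Ka/2$. With probability at least $1/8$, therefore,
\[
\|\check\Sig-\Sig(\bd0)\|_2^2\ge\|(\check{\mb F}-\mb F)\bd1\|_2^2/p'\ge(Ka)^2/32.
\]
Guessing $\xi_j=1$ when the Euclidean norm of the row exceeds $\sqrt Ka/2$ gives, in the same way, $\|\check\Sig-\Sig(\bd0)\|_F^2\ge p'Ka^2/32$. Guessing $\xi_j=1$ when its maximum norm exceeds $a/2$ gives $\|\check\Sig-\Sig(\bd0)\|_{\max}\ge a/2$. Each probability is an average over models in $\mathcal P$, so some model attains it. Finally, $K\ge c_0a^{-q}/6$ and $a\asymp\varepsilon_n$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

Put $\gamma=\alpha/k_m<1/4$. Since $(1-4\gamma)^2>0$, we have $1<2-4\gamma<1/(4\gamma)$. Choose $t\le2$ with
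\[
2-4\gamma<t<1/(4\gamma),
\]
taking $t=2$ if $\gamma<1/8$. For a small constant $c_1\in(0,1]$ put
\[
h=n^{-t/k_m},\qquad\Delta=c_1n^{t/2-1},\qquad K_n=\lceil\Delta n^{2\gamma t}\log^3n\rceil.
\]
Up to logarithmic factors, $\tau_1/\Delta$ is of order $n^{1-t/2-2\gamma}$. Since $\sqrt{\ell_n/n}\le\tau_1$, the ratio $\tau_2/\Delta$ is at most $\tau_1/\Delta$ plus a term of order $n^{2\gamma t-1/2}$, again up to logarithmic factors. Both exponents are negative. Hence $n^\vartheta(\tau_1+\tau_2)\le\Delta/2$ for some $\vartheta>0$ and all large $n$. In particular $\tau_1+\tau_2\le n^{-\vartheta}$ and $K_n\le p$. It remains to show that an error of $\Delta/2$ cannot be avoided. When $\gamma<1/8$, $\Delta$ is a constant.

Let $\bd U$ be uniform, and let $\bd e$ be the unit vector whose first $K_n$ coordinates equal $K_n^{-1/2}$. The model $P_2$ in which $\bd Y\sim N(\bd0,\mb I+\Delta\bd e\bd e^\top)$ independently of $\bd U$ belongs to $\mathcal P_2$.

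For the competing models, take a smooth $\varphi$ supported in $[-1,1]$ with $\sum_{z\in\mathbb Z}\varphi(x-z)^2=1$ for all $x$. With independent standard normal variables $\xi_{\bd z}$, define
\[
X(\bd u)=\sum_{\bd z\in\mathbb Z^{k_m}}\xi_{\bd z}\prod_{l\le k_m}\varphi(u_l/h-z_l),\qquad
\bd Y\mid\bd U,X\sim N\big(\sqrt\Delta\,X(\bd U)\bd e,\ \mb I\big).
\]
Only $\mathcal O(n^t)$ terms are nonzero on the cube. With probability $1-o(1)$, their coefficients are all at most $\log n$ in absolute value. At most $2^{k_m}$ terms are nonzero at any point, so on this event $\|X\|_\infty\le C\log n$ and $X\in\mathcal H(\alpha,k_m,Ch^{-\alpha}\log n)$. Since $\sqrt{\Delta/K_n}\le h^\alpha(\log n)^{-3/2}$, for large $n$ each mean is then bounded by one and lies in $\mathcal H(\alpha,k_m,1)$. So with probability $1-o(1)$ the model belongs to $\mathcal P_1$.

Let $P_1$ be the law of the sample, mixed over $X$. Given the covariates, $P_1$ and $P_2$ differ only in the law of $(\bd e^\top\bd Y_i)_{i\le n}$, which is independent of the components orthogonal to $\bd e$. That law is $N(\bd0,\mb I+\Delta\mb K)$ under $P_1$ and $N(\bd0,(1+\Delta)\mb I)$ under $P_2$, where $\mb K$ is the conditional covariance matrix of $(X(\bd U_i))_{i\le n}$. The matrix $\mb K$ has unit diagonal. Its entry $K_{ii'}$ vanishes unless $\bd U_i$ and $\bd U_{i'}$ are within $2h$ in each of the first $k_m$ coordinates.

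The eigenvalues $x_i$ of $\Delta(\mb K-\mb I)/(1+\Delta)$ are at least $-1/2$, and $x-\log(1+x)\le x^2$ in that range. Therefore
\[
\mathrm{KL}(P_1,P_2)=\frac12\E\sum_i\{x_i-\log(1+x_i)\}\le\frac{\Delta^2}2\E\sum_{i\ne i'}K_{ii'}^2\le\frac{\Delta^2n^2(4h)^{k_m}}2=\frac{4^{k_m}c_1^2}2.
\]
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. The true covariances $\mb I$ and $\mb I+\Delta\bd e\bd e^\top$ are at spectral distance $\Delta$. For any estimator, the probabilities of an error of at least $\Delta/2$ under $P_1$ and under $P_2$ thus sum to at least $3/4$. Discarding the realizations of $X$ outside $\mathcal P_1$ costs $o(1)$, and the theorem follows. \qed

\subsection{Proof of Proposition \ref{prop:shared}}

As in \citet[Proposition 5]{bettinger}, we use linear functions at a corner of the cube. Let $Y_j=\xi_j\sqrt{2-U_j}$ for $j\le d$ and $Y_j=\xi_j$ for $j>d$, where the $\xi_j$ are independent random signs, independent of $\bd U$. For $j\le d$ we have $\sigma_{jj}(\bd0)=2$ and $\check\sigma_{jj}\le2-\sum_iw_iU_{ij}$. Averaging over $j\le d$ gives
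\[
\|\check\Sig-\Sig(\bd0)\|_{\max}\ge\min_i\frac1d\sum_{j=1}^dU_{ij}.
\]
The right side is below $x$ with probability at most $n(xd)^d/d!\le n(ex)^d$. This bound equals $1/2$ at $x=e^{-1}(2n)^{-1/d}$. \qed

\end{document}
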